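# Consistent Counterfactual Explainability and Total Positivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counterfactual explainability is consistent when a causal graph is refined. To compute it from data, however, one must assume a coupling of the potential outcomes, and the usual assumptions, including comonotonicity, destroy this consistency. We determine when identification and consistency can be had together. Consider any rule that selects counterfactuals from the conditional distribution of a variable given its parents, and require that it be unaffected by inserting a monotone step whose counterfactuals are already identified. We prove that such a rule exists if and only if the conditional distributions are totally positive. The rule is then unique, and it is the coupling of coalescing particles. Consistency of explainability alone already forces monotone likelihood ratios and fixes the explainability of every clause. We also determine exactly which graph expansions preserve the resulting measure, and show that the total explainability of the causes is a weighted Kendall's tau.

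**Keywords:** Causality, Coalescing particles, Counterfactual identification, Directed acyclic graph, Total positivity.

## 1 Introduction

The variables in a causal model are chosen by the analyst. Between a gene and a trait lie transcripts, proteins and cells, and a study records few of them. If the share of a trait credited to the gene changes whenever one more intermediate is recorded, that share describes the study as much as the gene.

Gao and Zhao (2024) proposed *counterfactual explainability*, a causal analysis of variance for variables related by a directed acyclic graph (DAG). They proved two things about it. It is *ancestrally consistent*: expanding the graph does not change the explainability of an ancestral set. It is also *identified* if the potential outcomes of each variable are comonotone. Their data analysis uses both results, and compares comonotone estimates from three nested graphs.

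These results concern different objects. The first holds the true counterfactuals fixed, whereas the second selects counterfactuals afresh in each graph. The same tension arises for every identifying assumption in counterfactual inference. This article asks which assumptions, if any, survive a change in the level of detail.

### 1.1 Why are identified explanations inconsistent?

In both examples, $X$ is a fair coin on $\{0,1\}$, and $Y$ given $X=x$ is uniform on $\{x,x+1\}$. The total explainability of $X$ is then $\xi(X)=\tfrac12 E\{Y(1)-Y(0)\}^2$.

**Example 1 (A hidden mediator).** In the graph $X\to Y$, comonotonicity gives $Y(1)=Y(0)+1$, so $\xi(X)=1/2$. Now suppose that a mediator $X\to M\to Y$ is measured:

- $M$ is uniform on $\{0,1\}$ if $X=0$, and $M=2$ if $X=1$.
- $Y=M$ if $M\le1$, and $Y$ is uniform on $\{1,2\}$ if $M=2$.

Each mechanism is random at only one input, so it has only one coupling, which is trivially comonotone. Now $Y(0)$ and $Y(1)$ are independent, so $\xi(X)=3/4$. The same assumption has given two answers for the same population.

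**Example 2 (A hidden cause).** Let $U_0,U_1$ be further fair coins. The models $Y=X+U_0$ and $Y=X+U_X$ are both monotone, and both produce the given law of $(X,Y)$. Once the coins are measured, they identify $\xi(X)$ as $1/2$ and $3/4$, respectively.

Example 2 shows that no identified measure can be consistent when independent causes are revealed. Example 1 shows that comonotonicity fails for mediators, but leaves open whether another assumption succeeds.

### 1.2 Towards a consistent coupling

Our main result is that exactly one assumption succeeds, and that it does so exactly for *totally positive* conditional distributions. These include Gaussian, logistic and Poisson regressions with arbitrary regression functions. The potential outcomes must be coupled like particles on a line that move independently until they meet and then move together.

This coupling has a simple observable form. If $Y$ increases with a single cause $X$, and $(X',Y')$ is a second independent observation, then
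$$
\xi(X)=\frac{E\big[\operatorname{sgn}(X'-X)\,(Y'-Y)\,|Y'-Y|\big]}{2\operatorname{Var}(Y)}. \tag{1}
$$
Moreover, the probability that resampling the cause changes the outcome is Kendall's tau.

### 1.3 Overview of this article

Section 2 reviews earlier work, constructs the coupling, and states the main characterization (Theorems 2 and 3). Section 3 defines the resulting explainability on a general DAG and finds all expansions under which it is consistent. Section 4 derives (1) and discusses estimation. Section 5 discusses the scope of the results. Proofs are in Appendix A.

**Conventions.** We write $[n]=\{1,\dots,n\}$. A *kernel* $K$ measurably assigns to each input $x$ in a standard Borel space a distribution $K_x$ on a Borel subset of $\mathbb R$. We call $K_x$ a *row*, write $F(t\mid x)$ for its distribution function, and put $Kf(x)=\int f\,dK_x$. Finite kernels are stochastic matrices, and $KL$ means first $K$, then $L$. A map is identified with its deterministic kernel.

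We write $x\preceq x'$ if $F(t\mid x)\ge F(t\mid x')$ for all $t$. A kernel with real inputs is *increasing* if $x\le x'$ implies $x\preceq x'$. A *coupling* of $K$ is a jointly measurable random function $Y(\cdot)$ with $Y(x)\sim K_x$ for every $x$. Couplings with the same finite-dimensional distributions are regarded as equal.

## 2 Couplings and total positivity

### 2.1 Literature review

Let $G$ be a DAG with real-valued vertices $V_1,\dots,V_d$. We assume that $Y=V_d$ has finite positive variance and is a descendant of every other vertex. A *network* on $G$ specifies a kernel $K_k$ for each $V_k$ given its parents. Independent couplings $V_k^*$ of these kernels define a causal Markov model, in which $Y=f(V^*)$ for some function $f$. With $V^{*\prime}$ an independent copy of $V^*$, Gao and Zhao (2024) set
$$
\xi_G(\vee_{k\in S}V_k)=\frac{E\{f(V^*)-f(V_S^{*\prime},V_{-S}^*)\}^2}{2\operatorname{Var}(Y)},\qquad S\subseteq[d]. \tag{2}
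$$
These total explainabilities determine a probability measure on all clauses formed from $V_1,\dots,V_d$, including interactions.

The two worlds in (2) can be generated one vertex at a time. If the parents of $V_k$ take values $x$ and $x'$ in the two worlds, its two values are drawn independently when $k\in S$, and as $(V_k^*(x),V_k^*(x'))$ otherwise. Hence $\xi_G$ depends on each coupling only through its bivariate laws.

That such attributions depend on the coupling was also noted by Janzing et al. (2024) and Kouye et al. (2022). One response is to report bounds (Lei et al., 2026), which mediators can tighten (Dawid et al., 2024). The other is to select a coupling. Proposals include:

- rank preservation (Heckman et al., 1997) and additive noise (Zhang and Gao, 2025);
- Gumbel-max mechanisms and their variants (Oberst and Sontag, 2019; Lorberbom et al., 2021);
- optimal transport (De Lara et al., 2024);
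- independent responses (Galhotra and Halpern, 2024).

De Lara (2025) gives a general framework for this choice, and Sinnott et al. (2026) base it on the type of the variable. Dance and Bloem-Reddy (2024) study coherence across treatment levels within one model. We know of no published characterization of the selections that are coherent across graphs.

Our tools come from the theory of total positivity (Karlin, 1968). Karlin and McGregor (1959) expressed the probability that particles on a line do not collide as a determinant. From this, Warren (2007, Proposition 9) derived the joint distribution function of the coalescing Brownian motions of Arratia (1979). See Assiotis (2018) for birth–death chains and Śniady and Urbán (2026) for recent extensions. Totally positive matrices were factorized by Whitney (1952) and Loewner (1955), and the stochastic form of their factorization is known as corner cutting (Goodman and Micchelli, 1988).

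### 2.2 The coalescing coupling

**Definition 1 (Total positivity).** A kernel $K$ is *totally positive* (TP) if any two inputs are comparable under $\preceq$ and
$$
\det[K_{x_i}(B_j)]_{i,j\le m}\ge0
$$
for all $m$, all $x_1\preceq\dots\preceq x_m$ and all intervals $B_1<\dots<B_m$. It is TP$_2$ if the inequality is required only for $m\le2$.

TP$_2$ is the monotone likelihood ratio property. A matrix is *totally nonnegative* (TN) if all its minors are nonnegative, and *strictly totally positive* (STP) if they are all positive. Thus the increasing TP kernels between finite sets are the TN stochastic matrices.

The inputs in Definition 1 need no order of their own, so a vertex may have many parents. Every kernel with binary output is TP. So is every kernel $K_x(dy)\propto e^{\theta(x)y}\lambda(dy)$, for any measurable function $\theta$ of the parents (Karlin, 1968).

**Definition 2 (Coalescing coupling).** A coupling $Y$ of $K$ is *coalescing* if it has the following two properties.

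(a) For all $x,x'$, either $Y(x)\le Y(x')$ almost surely or $Y(x)\ge Y(x')$ almost surely.

(b) For all $m$, all inputs $x_1,\dots,x_m$ and all bounded Borel $f_1,\dots,f_m$,
$$
E\det[f_j(Y(x_i))]_{i,j\le m}=\det[Kf_j(x_i)]_{i,j\le m}. \tag{3}
$$

Equation (3) is the Karlin–McGregor identity, taken here as a definition.

We call a kernel *elementary* if it is increasing and all its rows, except possibly one, are point masses. Examples are a monotone recoding, the rounding of a measurement, and the random splitting of one category. An elementary kernel has only one coupling, so its counterfactuals are identified without any assumption.

**Theorem 1.**

1. *A kernel has a coalescing coupling if and only if it is TP. This coupling is unique, and $Y(x)\le Y(x')$ almost surely whenever $x\preceq x'$. For $x_1\preceq\dots\preceq x_m$ and $t_1\le\dots\le t_m$,*
$$
P\{Y(x_i)\le t_i\text{ for all }i\}=\det\big[F(t_j\mid x_i)-1\{i<j\}\big]_{i,j\le m}. \tag{4}
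$$
2. *If $Y$ and $Z$ are independent coalescing couplings of $K$ and of an increasing kernel $L$, then $Z\circ Y$ is the coalescing coupling of $KL$.*
3. *Deterministic and elementary kernels are TP. Every TN stochastic matrix is a product of elementary stochastic matrices.*

Theorem 1 is preparatory and is assembled from the classical results above. In particular, (4) is Warren's formula and is proved by his method.

### 2.3 Axiomatization of the coalescing coupling

We now consider arbitrary ways of selecting a coupling.

**Definition 3 (Consistent rule).** A class $\mathcal K$ of kernels is a *domain* if it has the following two properties.

- **Closure:** if $K\in\mathcal K$, $D$ is deterministic and $L$ is elementary, then $DK$ and $KL$ belong to $\mathcal K$ whenever they are defined.
- **Richness:** the supremum of $|F(t\mid x)-F(t\mid x')|$ over all $K\in\mathcal K$ and all $x,x',t$ is $1$.

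A *rule* on $\mathcal K$ assigns a coupling $Y_K$ to each $K\in\mathcal K$. It is *consistent* if, for all such $K,D,L$,
$$
Y_{DK}=Y_K\circ D\qquad\text{and}\qquad Y_{KL}=Z_L\circ Y_K \tag{5}
$$
in law. Here $Z_L$ is the unique coupling of $L$, independent of $Y_K$.

Condition (5) concerns a chain $X\to M\to Y$ in which one of the two mechanisms needs no assumption. It asks the rule to give the same answer whether or not $M$ is recorded. No continuity, measurability or monotonicity is required of the rule. Richness holds as soon as $\mathcal K$ contains a full location family or a nonconstant deterministic kernel.

**Theorem 2 (Main theorem).** *A domain admits a consistent rule if and only if every kernel in it is TP. The consistent rule is then unique, and it assigns to each kernel its coalescing coupling.*

The TP kernels therefore form the largest domain on which counterfactuals can be selected consistently. By Theorem 1(2), the rule is then consistent for every increasing TP kernel $L$, although (5) asks this only for elementary ones.

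One might hope for more freedom by requiring consistency only of explainability. If $X$ is uniform on $\{x,x'\}$, then
$$
\xi(X)=\frac{E\{Y(x)-Y(x')\}^2}{4\operatorname{Var}(Y)}.
$$
Call a rule *$\xi$-consistent* if the two sides of each equation in (5) give the same value of $E\{Y(x)-Y(x')\}^2$ for all $x,x'$, whenever the final output is bounded. This is ancestral consistency for a binary cause in a three-vertex chain.

**Theorem 3.** *If a domain admits a $\xi$-consistent rule, then every kernel $K$ in it is TP$_2$. Moreover, $(Y_K(x),Y_K(x'))$ is the coalescing coupling of the rows $K_x,K_{x'}$, for all $x,x'$. Consequently, all $\xi$-consistent rules on the domain give the same explainability to every clause, in every network built from it.*

Two consequences concern common practice.

*Rank preservation is excluded.* Suppose $K_x\ne K_{x'}$ are mutually absolutely continuous and not concentrated on two points, with $x\preceq x'$. Partition the line into three intervals on which the two rows have distinct positive probability vectors $\mu$ and $\nu$. The coalescing coupling gives the cells $(1,3)$ and $(2,2)$ the probabilities
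$$
\mu_1\nu_3-\mu_3\nu_1>0\qquad\text{and}\qquad\mu_2(1-\nu_3)+\mu_3\nu_2>0.
$$
The first is positive because $\nu_j/\mu_j$ is nondecreasing and nonconstant. A comonotone coupling cannot charge both cells.

*Unordered categories admit no consistent rule.* Every domain contains a binary kernel with two distinct rows. Split its lower category in half and move one half above the upper category. The two distribution functions now cross. Hence a domain closed under permutations of the outcome labels has no $\xi$-consistent rule.

Elementary kernels contain zeros, so one may ask whether uniqueness is an artifact of degenerate mechanisms. The next result shows that it is not.

**Theorem 4.** *Fix $n\ge2$. Suppose a coupling $Y_A$ is assigned to every $n\times n$ STP stochastic matrix $A$, and that $Y_{AB}$ has the law of $Y_B\circ Y_A$, with independent factors, for all such $A,B$. Then every $Y_A$ is coalescing.*

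## 3 Consistent counterfactual explainability

### 3.1 Coalescing explainability and serial expansions

**Definition 4.** A network is TP if all its kernels are TP. Its *coalescing explainability* $\xi^c_G$ is the measure (2) obtained from independent coalescing couplings.

This is the counterfactual explainability of a causal Markov model, so it is a probability measure on the clauses. It is identified from the joint law of $V$. Indeed, (4) determines each bivariate law from the two rows involved, and each world in (2) has the observed law.

Let $G'$ be a DAG containing the vertices of $G$ and some new ones. Let $H_k$ be the set of new vertices from which $V_k$ is reached by a directed path with only new interior vertices. We discard new vertices that lie in no $H_k$.

Following Gao and Zhao (2024), $G'$ is an *expansion* of $G$ if the sets $H_k$ are disjoint, and $V_j\to V_k$ is in $G$ exactly when $G'$ has a directed path from $V_j$ to $V_k$ with interior in $H_k$. A network on $G'$ expands one on $G$ if integrating out $H_k$ gives $K_k$ for every $k$.

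We call $G'$ *serial* if, for every non-root $V_k$ of $G$ with $H_k\ne\emptyset$, the edges into $H_k\cup\{V_k\}$ are exactly
$$
\operatorname{pa}(k)\to M_1\to\dots\to M_r\to V_k,\qquad H_k=\{M_1,\dots,M_r\}.
$$
There is no restriction on the graph above a root. A *serial expansion* of a TP network is a TP network that expands it on a serial graph, with increasing kernels at $M_2,\dots,M_r,V_k$.

Write $\bar V_k$ for the disjunction of the vertices in $H_k\cup\{V_k\}$. The identity of interest is
$$
\xi_G(\vee_{k\in S}V_k)=\xi_{G'}(\vee_{k\in S}\bar V_k). \tag{6}
$$
For ancestral $S$, this is ancestral consistency. A network is *finite* if all its variables take finitely many values.

**Theorem 5.**

1. *Coalescing explainability satisfies (6) for every serial expansion and every $S\subseteq[d]$.*
2. *Every finite TP network has a finite serial expansion in which each kernel has only one coupling.*
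3. *Suppose $\hat\xi$ assigns values to the clauses of finite TP networks, and equals (2) whenever each kernel has only one coupling. If $\hat\xi$ satisfies (6) for finite serial expansions and all $S$, then its total explainabilities are those of $\xi^c$. If it does so for ancestral $S$, then the two agree on ancestral sets.*

Part 1 extends to all clauses by inclusion–exclusion. In part 3, $\hat\xi$ may depend on the whole network in any way and need not come from a rule.

### 3.2 Limits of ancestral consistency

The restriction to serial graphs cannot be weakened.

**Theorem 6.** *Let $G'$ be any expansion of $G$ that is not serial. There are finite TP networks on $G$ and $G'$, the second expanding the first, and an ancestral set $S$, for which the two sides of (6) under $\xi^c$ are $3/4$ and $1/2$. All kernels can be taken stochastically nondecreasing in each parent. Hence no $\hat\xi$ as in Theorem 5(3) is ancestrally consistent for the pair $(G,G')$.*

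In the income example of Gao and Zhao (2024), restoring race or education to the graph is not a serial expansion. Their three estimates of the explainability of sex therefore need not agree, even with unlimited data.

Total positivity cannot be replaced by stochastic monotonicity either, even for methods that use the whole network.

**Example 3.** Let $X$ be a fair coin. Let $M$ be uniform on $\{1,3\}$ if $X=0$, and on $\{2,3\}$ if $X=1$. For $M=1,2,3$, let $Y$ be uniform on $\{0\}$, $\{0,2\}$, $\{1,2\}$, respectively. Both kernels are increasing.

Put $a=P\{M(0)=1,M(1)=2\}\le1/2$. Every choice of couplings gives
$$
E\{Y(1)-Y(0)\}^2\ge2a+\big(\tfrac12-a\big)\big(\tfrac52+\tfrac12\big)\ge1.
$$
Since $\operatorname{Var}(Y)=3/4$, we have $\xi(X)\ge1/3$.

The kernel of $Y$ given $X$ has rows $(\tfrac12,\tfrac14,\tfrac14)$ and $(\tfrac14,\tfrac14,\tfrac12)$, and is TP. By Theorem 5(2) and (1), another increasing chain with the same law of $(X,Y)$ identifies $\xi(X)=7/24$. No single value is compatible with both chains.

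## 4 Identification and estimation

### 4.1 Identification

**Theorem 7.**

1. *In a TP network, let $X$ be the vector of parents of $Y$, let $m(x)=E(Y\mid X=x)$, and let $(X',Y')$ be an independent copy of $(X,Y)$. Then*
$$
\xi^c_G(\vee_{k<d}V_k)=\frac{E\big[\operatorname{sgn}\{m(X')-m(X)\}\,(Y'-Y)|Y'-Y|\big]}{2\operatorname{Var}(Y)}. \tag{7}
$$
*Moreover, $P\{Y(X)\ne Y(X')\}$ equals Kendall's tau, $E[\operatorname{sgn}\{m(X')-m(X)\}\operatorname{sgn}(Y'-Y)]$.*

2. *Let $p,p'$ be densities of the rows $K_x,K_{x'}$ of a TP kernel with respect to a common measure. Given $Y(x)=y$, the coalescing counterfactual can be sampled as follows. Draw $y'\sim K_{x'}$ and set $Y(x')=y'$ with probability*
$$
\Big(1-\frac{p(y')\,p'(y)}{p(y)\,p'(y')}\Big)_+. \tag{8}
$$
*Otherwise set $Y(x')=y$.*

3. *Fix a finite TP network on $X\to Y$, and consider its finite serial expansions $X\to M_1\to\dots\to M_r\to Y$. Within this family, the comonotone value of $\xi(X)$ cannot decrease when further mediators are inserted, and its maximum is (7).*

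By part 3, an analyst who assumes comonotonicity and resolves the mechanism into sufficiently fine TP steps arrives at (7).

**Example 4 (Heritability).** Let the genetic value be $X\sim N(0,h^2)$, and let $Y\mid X\sim N(X,1-h^2)$, where $0<h<1$. Comonotonicity gives $\xi(X)=h^2$.

Formula (7) equals $E[\operatorname{sgn}(A)B|B|]$ for standard bivariate normal $(A,B)$ with correlation $h$. In polar coordinates,
$$
\xi^c(X)=1-\frac4\pi\int_0^{\arccos h}\sin^2u\,du=\frac2\pi\Big(\arcsin h+h\sqrt{1-h^2}\Big).
$$
For $h^2=0.1$, $0.5$ and $0.8$, this is about $0.40$, $0.82$ and $0.96$. The excess over $h^2$ is attributed to gene–environment interaction.

### 4.2 Estimation

When the ordering of the inputs is known, as in (1), the estimand is a ratio of two means of symmetric functions of two observations. If $EY^4<\infty$, the corresponding ratio of U-statistics is root-$n$ consistent and asymptotically normal (Hoeffding, 1948). No conditional quantile has to be estimated.

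For other clauses, one can fit the kernels and simulate the two worlds of (2), using (8) at the vertices outside $S$.

## 5 Discussion

Consistency is a requirement on a method, and it does not make the selected counterfactuals true. If the noise in Example 4 is known to be an additive independent cause, then $h^2$ is the right answer. Our results show that rank preservation cannot serve as a default that is applied at whatever level of detail happens to be observed. Only the coalescing coupling can, and only for serial expansions.

The closure property matters. On a narrow class that is not closed under elementary steps, such as linear Gaussian models, other rules can be consistent. Unlike comonotonicity, total positivity is a property of the observed distributions and can be checked.

One gap remains. For $\xi$-consistency we have shown that TP$_2$ is necessary and TP is sufficient. These conditions coincide for kernels with two distinct rows, but we have not found the exact domain in general. The gap does not affect the value of the explainability, which Theorem 3 fixes whenever a $\xi$-consistent rule exists.

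## Appendix A. Proofs

### A.1 Two lemmas

We use two classical facts, due to Whitney (1952) and Loewner (1955). See also Fomin and Zelevinsky (2000) and Pinkus (2010).

- **(F1)** Every square TN matrix is a limit of STP matrices.
- **(F2)** Every $n\times n$ STP matrix is a product, in some order, of one positive diagonal matrix and $n(n-1)$ matrices $I+tE_{i,i\pm1}$ with $t>0$. Here $E_{ij}$ is a matrix unit.

A *step* is a square stochastic matrix obtained from the identity by moving mass $t\in[0,1]$ from one diagonal entry to an adjacent entry in the same row. Steps are elementary, and the $n\times n$ steps form a compact set.

**Lemma 1.** *Every $n\times n$ TN stochastic matrix is a limit of STP stochastic matrices, and is a product of $n(n-1)$ steps.*

*Proof.* The first claim follows from (F1) by normalizing the rows.

Let $A$ be STP and stochastic, and write $A=A_1\cdots A_N$ as in (F2). Put $h_r=A_{r+1}\cdots A_N\mathbf 1$. These vectors are positive, and $h_0=h_N=\mathbf 1$. The matrices
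$$
\operatorname{diag}(h_{r-1})^{-1}A_r\operatorname{diag}(h_r)
$$
are stochastic, have the same zero patterns as the $A_r$, and have product $A$. One of them is the identity and the others are steps. The set of products of $n(n-1)$ steps is compact, so the second claim follows from the first. ∎

**Lemma 2.** *Let $A$ be an $m\times n$ stochastic matrix, and let $\Omega$ be an alternating $m$-linear form on $\mathbb R^n$. Suppose that, for $n\times(m+1)$ STP stochastic matrices $L$ with columns $l_1,\dots,l_{m+1}$, the value $\Omega(l_1,\dots,l_m)$ depends only on $AL$. Then, for some constant $c$,*
$$
\Omega(f_1,\dots,f_m)=c\det[Af_1,\dots,Af_m].
$$

*Proof.* Let $U$ be the set of $(l_1,\dots,l_m)$ for which the matrix $(l_1,\dots,l_m,\mathbf 1-\sum_jl_j)$ is STP. This set is open. It is nonempty because the matrix $(e^{ij})$, with its rows normalized, is STP.

Suppose $Ag=0$ and $(l_1,\dots,l_m)\in U$. For small $\varepsilon$, replacing $l_1$ by $l_1+\varepsilon g$ stays in $U$ and leaves $AL$ unchanged. Hence $\Omega(g,l_2,\dots,l_m)=0$. This is a polynomial identity on a nonempty open set, so it holds for all $l_2,\dots,l_m$.

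Thus $\Omega$ vanishes whenever one argument lies in $\ker A$, and it descends to an alternating $m$-form on the range of $A$. That form is zero if $\operatorname{rank}A<m$, and is a multiple of the determinant otherwise. ∎

### A.2 Proof of Theorem 1

*Necessity and uniqueness.* Let $Y$ be coalescing. By (a), any two inputs are comparable. If $x\preceq x'$ and $Y(x)\ge Y(x')$ almost surely, then the two variables have the same law and are therefore equal. So $x\preceq x'$ always implies $Y(x)\le Y(x')$ almost surely.

For $x_1\preceq\dots\preceq x_m$ and $B_1<\dots<B_m$, it follows that
$$
\det[1\{Y(x_i)\in B_j\}]=\prod_i1\{Y(x_i)\in B_i\}.
$$
Taking expectations and using (3) shows that $K$ is TP.

Next, for $y_1\le\dots\le y_m$ and $t_1\le\dots\le t_m$,
$$
\prod_i1\{y_i\le t_i\}=\det\big[1\{y_i\le t_j\}-1\{i<j\}\big]. \tag{9}
$$
To see this, take a permutation $\sigma$ other than the identity. Let $i$ be the least index it moves, and put $i'=\sigma^{-1}(i)$. Then $\sigma(i)>i$ and $i'>i$. If the term of $\sigma$ were nonzero, we would have $y_i>t_{\sigma(i)}\ge t_i\ge y_{i'}$, which is impossible.

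The right side of (9) is a fixed linear combination of minors of $[1\{y_i\le t_j\}]$, including the empty minor. Applying (3) to each minor gives (4). Arbitrary thresholds reduce to ordered ones on replacing $t_i$ by $\min_{j\ge i}t_j$. Hence (4) determines the coupling.

*Part 2.* Conditioning on $Y$ and applying (3) twice gives
$$
E\det[f_j(Z(Y(x_i)))]=E\det[Lf_j(Y(x_i))]=\det[KLf_j(x_i)].
$$
Since $L$ is increasing, $Z(y)\le Z(y')$ almost surely for each $y\le y'$. Property (a) follows by Fubini's theorem.

*Part 3.* The coupling of a deterministic or elementary kernel satisfies (a). If two inputs in (3) coincide, both sides vanish. Otherwise at most one row of the matrix is random, and (3) follows from linearity in that row. So the coupling is coalescing and the kernel is TP.

Let $A$ be an $m\times n$ TN stochastic matrix. Make it square by repeating its last row or appending zero columns. The result $\bar A$ is TN and stochastic, so it is a product of steps by Lemma 1. We recover $A$ by preceding $\bar A$ with the inclusion of $[m]$ and following it with $j\mapsto\min(j,n)$. Both maps are elementary.

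*Existence.* A finite TP kernel is a deterministic renumbering of its inputs followed by a TN stochastic matrix. By parts 2 and 3, it has a coalescing coupling.

For a general TP kernel, fix finitely many inputs. Choose nondecreasing maps $q_n$ with finite range such that $q_n(y)\to y$ for every $y$. On the chosen inputs, $Kq_n$ is finite and TP, so it has a coalescing coupling. These couplings are tight because their marginals converge. Any weak limit has the required marginals, satisfies (a), and satisfies (3) for bounded continuous $f_j$. A monotone class argument, applied to one function at a time, extends (3) to bounded Borel functions. By uniqueness, the resulting finite-dimensional laws are compatible, and Kolmogorov's theorem gives a process $Y$.

It remains to find a measurable version. Put $s(x)=\int\arctan y\,K_x(dy)$. By (a),
$$
E|\arctan Y(x)-\arctan Y(x')|=|s(x)-s(x')|.
$$
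For each dyadic interval of length $2^{-n}$ that meets the range of $s$, choose one input whose $s$-value lies in it. Let $d_n(x)$ be the input chosen for the interval containing $s(x)$. The map $d_n$ is measurable with finite range. The errors above are summable, so $Y(d_n(x))\to Y(x)$ almost surely for each $x$. Take this limit where it exists in the output space, and a fixed value elsewhere. This is a jointly measurable version. ∎

### A.3 Proof of Theorem 3

For a $2\times n$ matrix $A\in\mathcal K$, with outputs labelled by $[n]$, define
$$
S_A(a,b)=P\big(\{Y_A(1),Y_A(2)\}=\{a,b\}\big)\qquad(a<b),
$$
$$
\Omega_A(f,g)=\sum_{a<b}S_A(a,b)(f_ag_b-f_bg_a).
$$
For $\varphi:[n]\to\mathbb R$ we have
$$
E\{\varphi(Y_A(1))-\varphi(Y_A(2))\}^2=\sum_{a<b}S_A(a,b)(\varphi_a-\varphi_b)^2. \tag{10}
$$
The strictly increasing $\varphi$ form an open set, so the values of (10) on them determine $S_A$. For such $\varphi$, $\xi$-consistency says that (10) equals
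$$
\Delta(A\varphi):=E\{Y_{A\varphi}(1)-Y_{A\varphi}(2)\}^2.
$$

*Step 1: reduction to matrices.* Let $K\in\mathcal K$, let $x,x'$ be inputs, and let $q:\mathbb R\to[n]$ be nondecreasing. Let $A\in\mathcal K$ have rows $(Kq)_x$ and $(Kq)_{x'}$.

Apply $\xi$-consistency first to the elementary map $\varphi\circ q$, and then to the deterministic selection of the two rows. This gives
$$
E\{\varphi(q(Y_K(x)))-\varphi(q(Y_K(x')))\}^2=\Delta(A\varphi).
$$
Comparing coefficients with (10), we obtain
$$
P\big(\{q(Y_K(x)),q(Y_K(x'))\}=\{a,b\}\big)=S_A(a,b)\qquad(a<b). \tag{11}
$$

*Step 2: $\Omega_A$ is a determinant.* Let $L$ be a finite elementary kernel with coupling $Z$. For strictly increasing $\varphi$, the kernel $L\varphi$ is also elementary. Hence the pairs $(Y_{AL}(1),Y_{AL}(2))$ and $(Z(Y_A(1)),Z(Y_A(2)))$ both give the value $\Delta(AL\varphi)$ to the quadratic form (10). They therefore give the same probability to every unordered pair of distinct values.

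Since $Z$ is nondecreasing and satisfies (3),
$$
\begin{aligned}
\Omega_{AL}(f,g)&=\sum_{a<b}S_A(a,b)\,E\big[f(Z(a))g(Z(b))-f(Z(b))g(Z(a))\big]\\
&=\Omega_A(Lf,Lg).
\end{aligned} \tag{12}
$$
By Theorem 1(3), the identity $\Omega_{AL}(f,g)=\Omega_A(Lf,Lg)$ extends to every TN stochastic matrix $L$. In particular, $\Omega_A(l_1,l_2)=S_{AL}(1,2)$ depends only on $AL$. Lemma 2 gives
$$
\Omega_A(f,g)=c_A\det[Af,Ag]. \tag{13}
$$

*Step 3: the binary case.* We claim that $S_B(1,2)=|\det B|$ for every $2\times2$ matrix $B\in\mathcal K$. By (11), we may swap the rows and assume $\det B\ge0$. Since $\det B=B_{11}-B_{21}$, every coupling gives $S_B(1,2)\ge\det B$. Equality holds if one row is a point mass.

Otherwise all entries of $B$ are positive. By richness and closure, $\mathcal K$ contains $2\times2$ matrices $J$ arbitrarily close to the identity. For $J$ close enough, $L=J^{-1}B$ has positive entries, unit row sums and nonnegative determinant, so it is TN. By (12),
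$$
S_B(1,2)=S_J(1,2)\det L\le\frac{\det B}{\det J}.
$$
Letting $J\to I$ proves the claim.

*Step 4: conclusion.* If $K_x=K_{x'}$, then (11) and (13) show that $q(Y_K(x))=q(Y_K(x'))$ almost surely for every $q$. Hence $Y_K(x)=Y_K(x')$ almost surely, as required.

Otherwise we may assume that $F(t\mid x)>F(t\mid x')$ for some $t$. Let $q$ be any map as in Step 1 for which $(-\infty,t]$ is a union of level sets. Let $L$ be the threshold map at $t$ on the range of $q$. By (12), (13) and Step 3,
$$
c_A\det(AL)=S_{AL}(1,2)=\det(AL)>0.
$$
Thus $c_A=1$.

Given any $u$, choose $q$ so that $(-\infty,u]$ is also a union of level sets. Applying (11) and (13) to the indicators of the two sides of $u$ gives
$$
P\{Y_K(x)\le u<Y_K(x')\}+P\{Y_K(x')\le u<Y_K(x)\}=F(u\mid x)-F(u\mid x').
$$
The right side is also the difference of the two probabilities on the left, so the second probability is zero. Since $u$ is arbitrary, $Y_K(x)\le Y_K(x')$ almost surely.

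Equations (11) and (13) now give (3) with $m=2$ for linear combinations of constants and indicators of half-lines $(-\infty,u]$. A monotone class argument extends this to bounded Borel functions. On two inputs, (3) is trivial for all other $m$. So the pair is coalescing, and Theorem 1(1) shows that $K$ is TP$_2$.

The final assertion holds because (2) depends only on bivariate laws. ∎

### A.4 Proof of Theorem 2

Suppose all kernels in $\mathcal K$ are TP. If $Y$ is coalescing, then so is $Y\circ D$, directly from Definition 2. So is $Z_L\circ Y$, by Theorem 1. Uniqueness of coalescing couplings gives (5).

Conversely, take a consistent rule. It is $\xi$-consistent, so Theorem 3 gives property (a) for every $Y_K$. We prove (3) by induction on $m$, simultaneously for all $K\in\mathcal K$. The case $m=1$ is trivial.

By a monotone class argument, it suffices to treat functions $f_j$ that factor through a common nondecreasing map $q:\mathbb R\to[n]$. By (5), we may then replace $K$ by the $m\times n$ matrix $A\in\mathcal K$ with rows $(Kq)_{x_i}$. Define the alternating form
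$$
\Omega(f_1,\dots,f_m)=E\det[f_j(Y_A(i))].
$$

Let $L$ be an $n\times(m+1)$ STP stochastic matrix with coalescing coupling $Z$. Factor $L$ into elementary kernels and apply (5) to each factor. By Theorem 1(2), this shows that $Y_{AL}=Z\circ Y_A$ in law. Applying (3) to $Z$, conditionally on $Y_A$, gives
$$
E\det\big[1\{Y_{AL}(i)=j\}\big]_{i,j\le m}=E\det[l_j(Y_A(i))]=\Omega(l_1,\dots,l_m).
$$
The left side depends only on $AL$. By Lemma 2,
$$
\Omega(f_1,\dots,f_m)=c\det[Af_1,\dots,Af_m].
$$

If $\operatorname{rank}A<m$, both sides of (3) vanish. Suppose $\operatorname{rank}A=m$. Take $f_1=\mathbf 1$ and expand along the first column. The induction hypothesis gives
$$
\Omega(\mathbf 1,f_2,\dots,f_m)=\det[\mathbf 1,Af_2,\dots,Af_m].
$$
Since $A$ is onto, $f_2,\dots,f_m$ can be chosen to make the right side nonzero. As $A\mathbf 1=\mathbf 1$, it follows that $c=1$.

Thus every $Y_K$ is coalescing. By Theorem 1(1), every $K\in\mathcal K$ is TP and the rule is unique. ∎

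### A.5 Proof of Theorem 4

Fix $A$ and $\varepsilon>0$, and put $N=n(n-1)$. The STP matrices form an open set. By Lemma 1, there is therefore an STP stochastic matrix $J$ at distance less than $\varepsilon$ from $I$ such that $AJ^{-1}$ is STP. Its rows sum to one, so $AJ^{-1}=L_1\cdots L_N$ for some steps $L_r$.

Choose STP stochastic matrices $L_r'$ within $\varepsilon$ of $L_r$, and so close to $L_r$ that
$$
L_{N+1}'=(L_1'\cdots L_N')^{-1}A
$$
is STP and within $\varepsilon$ of $I$. This is possible because $L_{N+1}'\to J$ as $L_r'\to L_r$. Then $A=L_1'\cdots L_{N+1}'$, and each factor is an STP stochastic matrix within $\varepsilon$ of a step. By assumption, $Y_A$ has the law of the composition of independent couplings $Y_{L_r'}$.

Let $\varepsilon\to0$ along a subsequence on which all the factors and the laws of their couplings converge. The limiting factors are steps with product $A$. The limiting laws are couplings of these steps, and hence are their unique couplings. Composition is continuous on the laws of maps of $[n]$. So $Y_A$ is a composition of independent couplings of steps, which is coalescing by Theorem 1. ∎

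### A.6 Proof of Theorem 5

For part 1, compose the couplings of the vertices in $H_k\cup\{V_k\}$. By Theorem 1(2), the result is the coalescing coupling of $K_k$. At a root it is simply a variable with the required law. These compositions are independent because the sets $H_k$ are disjoint. Resampling every coupling in a block resamples its composition, so the two instances of (2) agree.

For part 2, write the kernel of each non-root as a deterministic renumbering of the parent configurations followed by elementary kernels, using Theorem 1(3). This is a serial expansion in which every kernel has only one coupling.

For part 3, $\hat\xi$ and $\xi^c$ agree on the expansion from part 2. Identity (6) carries this agreement back to $G$. ∎

### A.7 Proof of Theorem 6

Let $V_k$ be a non-root at which $G'$ is not serial. Consider the directed paths that start at a parent of $V_k$ in $G$, end at $V_k$, and have interior in $H_k$.

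Suppose each such path visited all of $H_k$. By acyclicity, they would all do so in the same order $M_1,\dots,M_r$. Any edge that skipped forward, or led from a parent to a later vertex of the block than $M_1$, would produce a shorter path. The block would then be serial. So some such path $\pi$, starting at a parent $X$, misses a vertex of $H_k$.

Follow a directed path within the block from the missed vertex towards $V_k$, until it first meets $\pi$. Let $U\to Z$ be the last edge used. Then $U\in H_k$ is not on $\pi$, while $Z\ne X$ is on $\pi$. Extend $\pi$ by a directed path from $V_k$ to $Y$. By acyclicity, the extension avoids $U$.

Define a network on $G'$ as follows.

- $X$ and $U$ are fair coins, regardless of their parents.
- $Z$ is $U$ plus its predecessor on $\pi$.
- Every other vertex after $X$ on the extended path copies its predecessor.
- All remaining vertices are zero.

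Each kernel is deterministic or has identical rows. So it is TP, and it is nondecreasing in each parent. In the induced network on $G$, the variable $V_k$ is uniform on $\{X,X+1\}$. The other kernels are deterministic, apart from the coin $X$. This network is also TP.

Let $S$ consist of $X$ and its ancestors in $G$. It does not contain $V_k$, so $U$ is not resampled on the right side of (6). The coalescing coupling of identical rows is constant across inputs. Hence $Y=X+U$ in $G'$, with the same $U$ in both worlds, and the right side of (6) is $1/2$.

In $G$, the kernel of $V_k$ is the product of the two elementary kernels of Example 1. By Theorem 1(2), the left side is $3/4$. The last claim follows from Theorem 5(3). ∎

### A.8 Proof of Theorem 7

Let $x\preceq x'$, let $\pi$ be the law of $(Y(x),Y(x'))$, and let $\pi^\top$ be its image under exchange of the coordinates. Equation (3) with $m=2$ says that
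$$
\pi-\pi^\top=K_x\otimes K_{x'}-K_{x'}\otimes K_x. \tag{14}
$$
So $\pi$ and $K_x\otimes K_{x'}$ give the same mean to every antisymmetric function that is integrable under both.

For part 1, apply this to $(y'-y)|y'-y|$ and $\operatorname{sgn}(y'-y)$. Under $\pi$, these equal $(y'-y)^2$ and $1\{y\ne y'\}$ almost surely. For rows with finite means, $x\preceq x'$ implies $m(x)\le m(x')$, with equality only if the rows coincide. Averaging over $X$ and $X'$ gives both formulas.

For part 2, $\pi$ is concentrated on $\{y\le y'\}$ and $\pi^\top$ on $\{y\ge y'\}$. By (14), the off-diagonal part of $\pi$ therefore has density
$$
\{p(y)p'(y')-p(y')p'(y)\}_+.
$$
The same formula holds if $x'\preceq x$. Dividing by $p(y)p'(y')$ gives (8), and the remaining mass lies on the diagonal.

For part 3, give the first kernel of the chain any coupling, and give the later kernels any nondecreasing couplings. Single out one kernel, and condition on $X$, $X'$ and all the other couplings. The two outcomes are then $z(A)$ and $z(B)$, where $z$ is a fixed nondecreasing function and $(A,B)$ has fixed marginals. By the Fréchet–Hoeffding inequality, $E\{z(A)-z(B)\}^2$ is smallest when $(A,B)$ is comonotone.

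Replacing the couplings one at a time shows that the comonotone model has the smallest $\xi(X)$ among all such choices. The compositions of the comonotone couplings of a finer chain are one such choice, which proves monotonicity. The coalescing couplings are another, which gives the upper bound (7) by Theorem 5(1). The bound is attained by Theorem 5(2). ∎
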